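\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Information Bound for Interquantile Shrinkage in Double-Stage Spatial Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial quantile autoregressions are often fitted in two stages, with a quantile regression in each, and the slopes at $K$ levels can then be fused by a penalty. We ask how accurate such a procedure can be when the true slopes are common to all levels and the lag parameter $\lambda$ lies in $[0,1)$. For networks with bounded components, bounded covariates and a regular error density, every choice of convex penalty, levels and $d$ instruments has effective sample size at most a constant times $nK(1-\lambda)$, plus a remainder that is $O(Kd\log^2 n)$ for normal errors. This holds at every sample size. For equal complete groups, i.i.d.\ covariates, normal errors and fixed $\lambda$, an asymptotic version covers tuning by AIC or BIC, and the fused adaptive LASSO and sup-norm estimators with equally spaced levels attain the optimal order $n\min\{1,K(1-\lambda)\}$. In that design, the gain of fusion over the median fit tends to an explicit limit of order $K$ as $\lambda\to1$, while adding the first-stage residual as a regressor removes the factor $K(1-\lambda)$ altogether. For normal errors, a second bound, not claimed to be sharp, covers all networks of bounded degree. With i.i.d.\ covariates and fixed $K$, it shows that the share of information retained also vanishes as $\lambda\to1$ on lattices of dimension at most four.

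\medskip
{\it Key words:} Spatial quantile autoregressive models; Double-stage quantile regression; Interquantile shrinkage; Minimax lower bound; Spatial unit root
\end{abstract}

\section{Introduction}

House prices, crime rates and other regional outcomes depend on the outcomes of neighbouring units. Spatial quantile autoregressive (SQAR) models describe this dependence at several quantile levels. The spatial lag is endogenous, so ordinary quantile regression does not apply. Su and Yang (2011) adapted the instrumental variable quantile regression of Chernozhukov and Hansen (2006), which searches over the lag parameter. A cheaper method replaces the lag by its fitted value from a first-stage quantile regression. It goes back to Amemiya (1982), was developed by Chen and Portnoy (1996) and Kim and Muller (2004), and is used in housing studies such as Zietz et al.\ (2008) and Liao and Wang (2012).

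When slopes are shared between levels, pooling the levels improves efficiency. Zou and Yuan (2008) pooled them through a composite loss, and Jiang et al.\ (2013) through fusion penalties. Dong, Hou and Song (2021) brought the fused adaptive LASSO (FAL) and fused adaptive sup-norm (FAS) penalties to the double-stage spatial estimator. Their simulations show a pattern that they do not explain. With exogenous regressors and normal errors, no regular estimator can improve on the variance of median regression by more than $\pi/2$. In their Table 3, with constant slopes, FAL reduces the squared error of the median fit by a factor 1.5 at $\lambda=0.2$, but by 3.2 at $\lambda=0.8$. This raises the question of how large the gain can be, and whether a better penalty would give more.

Existing efficiency results do not answer it. Zhao and Xiao (2014) showed that optimally combined quantiles approach the Fisher information, but their regressors are exogenous. The closest work is Kim and Muller (2020), who reduce the variance of fitted-value quantile estimators by reformulating the response. They optimize within one family of estimators. Lee and Yu (2013) studied likelihood and least squares estimators near a spatial unit root, where the regression slopes keep the root-$n$ rate. We know of no lower bound for the double-stage approach as a whole.

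In this paper we prove one. On networks with bounded components, no convex penalty and no choice of levels or of a fixed number of instruments gives an effective sample size of larger order than $nK(1-\lambda)$, up to an explicit remainder. On the network simulated by Dong et al., with normal errors and fixed $\lambda$, their estimators attain the order $n\min\{1,K(1-\lambda)\}$. In that setting a different penalty can improve their variance only by a constant factor. A change to the second stage improves it by a factor of order $1/\{K(1-\lambda)\}$ when that quantity is large.

The reason is that a quantile fit depends on most observations only through the signs of their residuals (Koenker and Bassett, 1978). The spatial multiplier spreads the group means over a range of order $1/(1-\lambda)$, whereas differences within groups stay of order one. These differences are needed to separate $\beta$ from $\lambda$. They affect the signs only in the groups that lie close to a fitted plane, a fraction of order $K(1-\lambda)$.

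Fisher information bounds are known for quantized independent observations; see Barnes et al.\ (2020), Kipnis and Duchi (2022) and Hill and Slawski (2026). Here the observations are dependent, and the thresholds are fitted from the whole unquantized sample. We handle this by integrating by parts inside the cells on which the estimator is constant. We borrow the energy identity for the divergence operator (Nualart, 2006) and the counting argument of sample compression (Littlestone and Warmuth, 1986).

Section 2 states the lower bounds and their attainment. Section 3 gives a modified algorithm that escapes them. Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in the Appendix.

\section{Methodology}

\subsection{Spatial Autoregressive Model and Double-Stage Estimators}

Let $W$ be the row-normalized adjacency matrix of a simple undirected graph on $n$ vertices, none isolated. We consider
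\begin{equation}\label{model}
Y=\alpha\one+\lambda U+X\beta+s\eps,\qquad U=WY,\qquad 0\le\lambda<1,\quad s>0,
\end{equation}
where $X$ is $n\times p$ and the $\eps_i$ are i.i.d.\ and independent of $X$. This is the SQAR model in which only the intercept depends on the level. A lower bound for it also holds in any model containing it. Write
\[
\theta=(\alpha,\lambda,\beta,s),\qquad \gamma=(\lambda,\beta^T)^T,\qquad \delta=1-\lambda,\qquad A=I-\lambda W.
\]

The instrument matrix $V$ is an $n\times d$ function of $(X,W)$ whose columns include $\one$ and those of $X$. Fix levels $0<\tau_1<\dots<\tau_K<1$, let $\rho_\tau(x)=x(\tau-1\{x\le0\})$, and put
\[
\ell^U_k(b)=\sum_{i}\rho_{\tau_k}(U_i-V_i^Tb),\qquad \ell^Y_k(b)=\sum_{i}\rho_{\tau_k}(Y_i-V_i^Tb).
\]
The first stage minimizes $\ell_k^U$ and gives fitted values $\hat U_{ki}$. The second stage minimizes
\begin{equation}\label{second}
\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(Y_i-\alpha_k-\lambda_k\hat U_{ki}-X_i^T\beta_k)+\nu_nP .
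\end{equation}
Let $\Delta_{kj}$ be the coordinates of $\gamma_k-\gamma_{k-1}$, and $\tilde\Delta_{kj}$ their values in the unpenalized pilot fit. The penalties of Dong et al.\ (2021) are
\[
P_{\rm FAL}=\sum_{k,j}\frac{|\Delta_{kj}|}{|\tilde\Delta_{kj}|},\qquad
P_{\rm FAS}=\sum_j\frac{\max_k|\Delta_{kj}|}{\max_k|\tilde\Delta_{kj}|},
\]
with $0/0=0$. In the constrained form, $P$ is bounded instead of being added to the loss. A \emph{fully fused} estimator minimizes the loss subject to $\Delta=0$.

\subsection{Sign-Stable Estimators}

Fix $X$. For $b=(b_1,\dots,b_L)\in(\R^d)^L$, let ${\rm sg}(y;b)$ be the array of signs, with values in $\{-,0,+\}$, of the residuals
\[
y_i-V_i^Tb_l,\qquad (Wy)_i-V_i^Tb_l,\qquad i\le n,\ l\le L.
\]
All maps and selection rules below are taken to be Borel.

\begin{defi}
An estimator $T(y)$ is \emph{sign-stable with $L$ planes} if there is a map $y\mapsto b(y)\in(\R^d)^L$ such that ${\rm sg}(y';b(y))={\rm sg}(y;b(y))$ implies $b(y')=b(y)$ and $T(y')=T(y)$.
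\end{defi}

\begin{prop}\label{stable}
Consider a procedure with finitely many stages, each returning the minimizer of least norm, assumed to exist, of a function
\[
\eta\mapsto\sum_l w_l\sum_i\rho_{\tau_l}\{y^{(l)}_i-V_i^Tb_l(\eta)\}+P(\eta).
\]
Here $y^{(l)}$ is $y$ or $Wy$, $w_l\ge0$, $b_l$ is affine, and $P$ is closed, proper and convex. These choices and the levels may depend on $X$, $W$ and the outputs of earlier stages. If the stages use $L$ indices $l$ in all, then every function of their outputs is sign-stable with $L$ planes.
\end{prop}

Counting the first stage, the pilot and the penalized fit, FAL and FAS are sign-stable with $L=3K$. This is true for each value of the tuning constant, in either form, and remains true for any other convex penalty built from the pilot.

\subsection{Lower Bounds on Networks with Bounded Components}

We use the following conditions.
\begin{itemize}
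\item[(C1)] Each connected component has at most $m$ vertices, and $\max_i|X_i^T\beta|\le\Lambda s$.
\item[(C2)] The errors have a positive $C^2$ density $f$ with $|(\log f)''|\le\bar c$ and $\E[(1+\eps_1^2)\{1+(\log f)'(\eps_1)^2\}]<\infty$.
\item[(C3)] The graph is a disjoint union of complete graphs of fixed size $m\ge3$, and the errors are standard normal. The $X_i$ are i.i.d.\ and bounded with nonsingular covariance $\Sigma_X$. Moreover $\beta\ne0$ and $V=[\one,X,WX]$.
\end{itemize}
Condition (C2) covers normal, logistic and $t(3)$ errors. Condition (C3) implies the other two. Its network is that of Case (1991), which Dong et al.\ simulate with $m=4$.

The alternatives to $\theta$ will be
\[
\theta_t=(e^{-t}\alpha,\ 1-e^{-t}\delta,\ e^{-t}\beta,\ e^{-t}s),\qquad t\ge0.
\]
Put $M_n=1+\E\max_i\eps_i^2$, which is $O(\log n)$ for normal errors.

\begin{theorem}\label{main}
Fix $X$ and assume (C1) and (C2). There is $c>0$, depending only on $m$, $\Lambda$ and $f$, with the following property. Let
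\[
N=\min\{n,\ L(n\delta+dM_n\log n)\},\qquad t_0=4c/\sqrt N.
\]
Every estimator $(\hat\lambda,\hat\beta)$ that is sign-stable with $L$ planes satisfies, for each $j$,
\begin{equation}\label{twopoint}
\begin{split}
\max_{\theta'\in\{\theta,\theta_{t_0}\}}\Pr\nolimits_{\theta'}\Big(|\hat\lambda-\lambda'|\ge \frac{c\,\delta}{\sqrt N}\Big)&\ge\frac14,\\
\max_{\theta'\in\{\theta,\theta_{t_0}\}}\Pr\nolimits_{\theta'}\Big(|\hat\beta_j-\beta_j'|\ge \frac{c\,|\beta_j|}{\sqrt N}\Big)&\ge\frac14 .
\end{split}
\end{equation}
With $N=n$, these inequalities hold for all estimators.
\end{theorem}

This is the sense in which the effective sample size is at most of order $N$. For example, take normal errors, fixed $K$ and $d$, and $\lambda=1-n^{-a}$ with $0<a<1$. Then no convex penalty in \eqref{second} gives a locally uniform rate better than $n^{-(1-a)/2}$ for a nonzero $\beta_j$. Under (C3), two-stage least squares remains root-$n$ consistent for $\beta$ along the same sequence (Appendix A.5).

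AIC and BIC use the values of the loss as well as the signs, so they need a separate statement. Under (C3), the $\tau_k$th quantiles of $Y_i$ and $U_i$ given $X$ have the form $V_i^Tb_k^Y$ and $V_i^Tb_k^U$. Fix a sequence $r_n\to0$, and restrict each $\ell_k^Y$ and $\ell_k^U$ to the ball of radius $r_n$ about $b_k^Y$ and $b_k^U$ respectively. We call an estimator \emph{local at $\theta$} if, for some such $r_n$, it equals a function of $X$ and these $2K$ restrictions with $\Pr_\theta$-probability tending to one. No convexity is required.

\begin{theorem}\label{local}
Assume (C3), and fix $\theta$ and the levels. There is $c>0$, depending only on $m$ and $\Lambda$, such that for every estimator local at $\theta$ the left sides of \eqref{twopoint} have lower limit at least $1/4$ when
\[
N=n\min\{1,K\delta\},\qquad t_0=4c/\sqrt N.
\]
\end{theorem}

\subsection{Attainment by the Fused Estimators}

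The oracle covariance displayed by Dong et al.\ has no first-stage term and no cross-level terms. Their assumption (A5) also takes the reduced-form errors to be independent across units, which they are not here. We therefore derive the limit directly.

Under (C3), let a bar denote the mean over a unit's group, and a tilde the deviation from it. The reduced-form errors of $Y_i$ and $U_i$ are
\begin{equation}\label{uv}
u_i=s\Big(\frac{\bar\eps_i}{\delta}+\frac{m-1}{m-\delta}\tilde\eps_i\Big),\qquad
v_i=s\Big(\frac{\bar\eps_i}{\delta}-\frac{\tilde\eps_i}{m-\delta}\Big),
\end{equation}
with standard deviations $\sigma_u$ and $\sigma_v$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_k=\Phi^{-1}(\tau_k)$, $S=\sum_k\phi(z_k)$, and
\[
h(z)=\frac1S\sum_k(\tau_k-1\{z\le z_k\}),\qquad
\zeta_i=\sigma_uh(u_i/\sigma_u)-\lambda\sigma_vh(v_i/\sigma_v).
\]
For units 1 and 2 in one group, define the between-group and within-group quantities
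\begin{align*}
\omega_B&=\E\zeta_1^2+(m-1)\E\zeta_1\zeta_2,& H_B&=[\beta/\delta,\ I_p],& J_B&=\tfrac1mH_B^T\Sigma_XH_B,\\
\omega_W&=\E\zeta_1^2-\E\zeta_1\zeta_2,& H_W&=[-\beta/(m-\delta),\ I_p],& J_W&=\tfrac{m-1}mH_W^T\Sigma_XH_W.
\end{align*}
With $J=J_B+J_W$, let
\begin{equation}\label{Sigma}
\Sigma=J^{-1}(\omega_BJ_B+\omega_WJ_W)J^{-1},\qquad\Sigma_0=s^2J^{-1}.
\end{equation}
The matrix $\Sigma_0$ is the asymptotic covariance of two-stage least squares.

\begin{theorem}\label{upper}
Assume (C3), with $\theta$ and the levels fixed as $n\to\infty$.
\begin{itemize}
\item[1.] \textbf{Asymptotic normality.} If $\nu_n\to\infty$, then FAL and FAS are fully fused with probability tending to one, and $\sqrt n(\hat\gamma-\gamma)\stackrel d\to N(0,\Sigma)$. The same holds under any sequence of parameters tending to $\theta$.
\item[2.] \textbf{Attainment.} If $\tau_k=k/(K+1)$, then
\[
\Sigma\preceq C\Big(1+\frac1{K\delta}\Big)\Sigma_0,\qquad \Sigma_0\preceq C\,{\rm diag}(\delta^2,I_p),
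\]
where $C$ does not depend on $K$ or $\lambda$.
\item[3.] \textbf{Gain from fusion.} Put $\kappa_0=\sqrt{(m-1)/m}$ and $\kappa_1=\sqrt{(m-1)(m-2)}/m-1/\sqrt2$. For any fixed levels, as $\lambda\uparrow1$,
\[
\frac{\delta S}{s^2}(\omega_B,\omega_W)\to\sqrt{\frac2{\pi m}}\,\big(\kappa_0+(m-1)\kappa_1,\ \kappa_0-\kappa_1\big).
\]
For each slope, the asymptotic variance of the unpenalized fit at $\tau_k$, divided by that of the fused fit, tends to $S/\phi(z_k)$.
\item[4.] \textbf{Locality.} FAL and FAS, in either form and tuned by AIC or BIC, are local at $\theta$.
\end{itemize}
\end{theorem}

Parts 1 and 2 match Theorem \ref{local}, for $\lambda$ and every nonzero $\beta_j$, up to constants free of $K$ and $\lambda$. For equally spaced levels, the limiting gain $S/\phi(0)$ over the median fit lies between $K/2$ and $K$.

\subsection{Networks of Bounded Degree}

Information is also lost on connected networks. Let $s\sigma$ be the smallest standard deviation, given $X$, among the $Y_i$ and $U_i$. Let $x$ be the $j$th column of $X$, and define
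\[
\mathcal I=\min_{g\in\R^n}\Big\{|x-Ag|^2+\frac L\sigma|g|^2+\frac{Ld\log n}{\delta^2}|g|_\infty^2\Big\}.
\]

\begin{theorem}\label{general}
Fix $X$ with $x\neq0$. Suppose that all degrees are at most $m$ and that the errors are standard normal. There is $c>0$, depending only on $m$, such that every $\hat\beta_j$ that is sign-stable with $L$ planes has error at least $cs/\sqrt{\mathcal I}$ with probability at least $1/4$, at one of the two values $\beta_j$ and $\beta_j+2cs/\sqrt{\mathcal I}$. This holds even if all other parameters are known.
\end{theorem}

The full sample has Fisher information $|x|^2/s^2$ about $\beta_j$. Without its last term, $\mathcal I$ equals $x^T(I+\sigma AA^T/L)^{-1}x$. This is $s^2$ times the information left after adding white noise of variance $s^2\sigma/L$ to $Y$.

\begin{coro}\label{lattice}
Let the graph be the nearest-neighbour torus $(\mathbb Z/\ell\mathbb Z)^q$, and let the $x_i$ be i.i.d., bounded, centred and nondegenerate. Fix $L$, $d$ and $\lambda\in[1/2,1)$. For $q\le3$, with an absolute constant $C$,
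\[
\limsup_{\ell\to\infty}\frac{\E\mathcal I}{\E|x|^2}\le C\big(L\delta^{1-q/4}\big)^{q/4}.
\]
For $q=4$ the left side also tends to zero as $\lambda\uparrow1$.
\end{coro}

\section{Computation}

The procedures above compare $Y$ and $U$ separately with functions of the instruments. One escapes the bounds by letting them enter the same residual. The control variate device of Ma and Koenker (2006) and Lee (2007) does this with two linear programs and no grid search.
\begin{itemize}
\item[] \emph{Step 1.} Run the quantile regression of $U$ on $V$ at level $\tau$, and obtain $\hat U$.
\item[] \emph{Step 2.} Run the quantile regression of $Y$ on $(\one,\hat U,X,U-\hat U)$ at level $\tau$. Let $\hat\gamma_{\rm CV}$ be the coefficients of $(\hat U,X)$.
\end{itemize}

\begin{prop}\label{cv}
Under (C3), $\sqrt n(\hat\gamma_{\rm CV}-\gamma)\stackrel d\to N(0,\Sigma_{\rm CV})$ for every fixed $\lambda\in[0,1)$, and
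\[
\Sigma_{\rm CV}\preceq\frac{m\,\tau(1-\tau)}{\phi\{\Phi^{-1}(\tau)\}^2}\,\Sigma_0 .
\]
\end{prop}

A single level therefore gives an effective sample size of order $n$. By the last assertion of Theorem \ref{main}, no estimator has a better order.

\section{Numerical Illustration}

The numbers in this section come from the formulas above and from published tables, and involve no new simulation. For the median alone, $\E h(\xi)h(\xi')=\arcsin\{{\rm corr}(\xi,\xi')\}$ for any jointly normal standard pair. With $m=4$ this gives the following factors. The variance of each slope, relative to two-stage least squares, lies between them.
\begin{center}
\begin{tabular}{lcccc}\hline
$\lambda$&0.2&0.5&0.8&0.95\\\hline
$\omega_B/s^2$&1.6&1.7&3.2&12\\
$\omega_W/s^2$&1.6&2.0&4.6&19\\\hline
\end{tabular}
\end{center}
For the nine deciles, $S=2.78$. The limiting gain from fusion is then 7.0 at the median and 15.8 at the extreme deciles.

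In Table 3 of Dong et al., setting IV, the ratios of the unpenalized error to the FAL error at the median are 1.49, 1.60 and 3.20 for $\lambda=0.2$, $0.5$ and $0.8$. Their criterion includes the intercept and their errors are not exactly normal, so the comparison is only qualitative. The increase with $\lambda$ agrees with Theorem \ref{upper}.

\section{Conclusion and discussion}

In double-stage spatial quantile regression, much of what fusion gains at large $\lambda$ is information that the double-stage construction had discarded. Under (C3), a number of levels of order $1/(1-\lambda)$ is necessary and sufficient for a local estimator to come within a constant factor of two-stage least squares. The existing fused estimators are optimal in order within their class, and one extra regressor removes the loss.

Attainment is proved only under (C3), with $\lambda$ fixed as $n\to\infty$, and only up to constants. We do not know the sharp exponent on lattices. Least squares first stages lie outside the classes studied here, and Proposition \ref{cv} makes no claim about slopes that vary with the level.

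\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

\subsection{Proof of Proposition \ref{stable}}

Let $b(y)$ list the fitted vectors $b_l(\hat\eta)$ of all stages, and suppose ${\rm sg}(y';b(y))={\rm sg}(y;b(y))$. Assume inductively that the earlier stages have the same outputs at $y$ and $y'$. In the current stage, a term with zero residual at $\hat\eta$ is the same function of $\eta$ for both samples. A term with nonzero residual is affine near $\hat\eta$, with the same gradient for both samples.

The two objectives thus differ by a constant near $\hat\eta$. By convexity, $\hat\eta$ minimizes both, and the two convex sets of minimizers agree near $\hat\eta$. A local minimizer of $|\eta|^2$ on a convex set is its unique global minimizer, so the stage returns $\hat\eta$ at $y'$ too. \qed

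\subsection{Two Lemmas}

Fix $X$ and a parameter value, assume (C2), and let $p(y)$ be the density of $Y$. For a vector field $\Theta(y;b)\in\R^n$, put
\[
D\Theta=-p^{-1}{\rm div}(p\Theta).
\]
Derivatives are taken in $y$ with $b$ fixed. In expectations, $y=Y$ and $b=b(Y)$ are substituted afterwards.

Say that coordinate $j$ \emph{enters} a residual if $y_j$ has a nonzero coefficient in it. Call $\Theta$ \emph{admissible} if, for all $j$ and $b$, $\Theta_j(\cdot;b)$ vanishes near every point at which a residual entered by $j$ is zero.

Every field below is $C^1$ in $y$. Together with its first derivatives, it is bounded by a multiple of $(1+|y|)^2(1+|\nabla\log p|)$, uniformly in $b$. By (C2), all the integrals converge absolutely.

\begin{lemm}\label{ibp}
Let $T$ be sign-stable with planes $b(y)$.
\begin{itemize}
\item[(i)] If $\Theta$ is admissible, then $\E(1_{\mathcal E}D\Theta)=0$ for every event $\mathcal E$ determined by $T$.
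\item[(ii)] Let $a(y)$ be affine. Let $\Psi$ be smooth, with $\Psi$ and its first two derivatives $O(1+|y|)$ uniformly in $b$. Suppose that $\Psi$ and $(\nabla a)\Psi$ are admissible, or that $\Psi$ does not depend on $b$. Then $R=a-\Psi$ satisfies
\[
\E(DR)^2\le\E\{\bar c\,s^{-2}|AR|^2+\|\nabla R\|_F^2\}.
\]
\end{itemize}
\end{lemm}

\begin{proof}
(i) Fix $j$ and the coordinates other than $y_j$. Let $O$ be the set of $y_j$ for which no residual entered by $j$ vanishes at $(y;b(y))$. For $y_j\in O$, the values of that coordinate which preserve ${\rm sg}(\cdot\,;b(y))$ form an open interval. By sign-stability, $b$ and $T$ are constant on it. These intervals therefore partition $O$, and there are countably many.

Take one interval and its constant value of $b$. At a finite endpoint, a residual entered by $j$ vanishes, and so does $\Theta_j(\cdot;b)$. At an infinite endpoint, $p\Theta_j$ tends to zero, since it and its derivative are integrable on almost every line. Hence $\partial_j(p\Theta_j)$ integrates to zero over the interval. Off $O$ it vanishes by admissibility. Multiply by $1_{\mathcal E}$, sum over the intervals, integrate the other coordinates, and sum over $j$.

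(ii) Let $\mathcal H=-\nabla^2\log p$. For $C^2$ fields $F$ and $G$, the product rule gives
\[
DF\,DG=F^T\mathcal HG+{\rm tr}(\nabla F\,\nabla G)+D\{(DG)F+(\nabla G)F\}.
\]
Apply this to $(F,G)=(a,a)$, $(\Psi,a)$ and $(\Psi,\Psi)$. In each case the field in braces is admissible or free of $b$. The last term therefore has mean zero, by (i) or by ordinary integration by parts. Expanding the square,
\[
\E(DR)^2=\E[R^T\mathcal HR+{\rm tr}\{(\nabla R)^2\}].
\]
Finally, $\mathcal H\preceq\bar c\,s^{-2}A^TA$ and ${\rm tr}\{(\nabla R)^2\}\le\|\nabla R\|_F^2$.
\end{proof}

We use the lemma as follows. Suppose a path of densities satisfies $\partial_tp_t=p_tD_ta_t$, and that $\E_t(1_{\mathcal E}D_t\Psi_t)=0$ for all events $\mathcal E$ determined by $T$. Then
\begin{equation}\label{tv}
|\Pr\nolimits_{t_0}(\mathcal E)-\Pr\nolimits_0(\mathcal E)|
=\Big|\int_0^{t_0}\E_t\{(1_{\mathcal E}-\tfrac12)D_tR_t\}\,dt\Big|
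\le\frac{t_0}2\sup_{t\le t_0}\{\E_t(D_tR_t)^2\}^{1/2}.
\end{equation}
If the right side is at most $1/2$, the usual two-point argument applies. At one endpoint, $T$ misses a given parameter by at least half the distance between its two values, with probability at least $1/4$.

Admissible fields are built from cutoffs. Let $F_i=\{V_i^Tb_l:l\le L\}$. Convolve the indicator of $\{z:{\rm dist}(z,F_i)>2s\}$ with a fixed smooth probability density scaled to have support $[-s,s]$, and call the result $\psi_i$. Put
\[
\chi_i(y;b)=\psi_i(y_i)\,\psi_i\{(Wy)_i\}.
\]
Then $0\le\chi_i\le1$ and $|\nabla\chi_i|\le C/s$, whatever $L$ is. The function $\chi_i$ vanishes near every zero of a residual of unit $i$. Call unit $i$ \emph{close} if $y_i$ or $(Wy)_i$ is within $3s$ of $F_i$. If it is not close, then $\chi_i=1$ and $\nabla\chi_i=0$. The next lemma counts close units uniformly over planes.

\begin{lemm}\label{slab}
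Consider at most $n$ random variables $\xi_i$, fixed vectors $V_i\in\R^d$, and fixed weights $w_i\ge0$ with maximum $w_*$. Put
\[
Z=\sup_{b\in\R^d}\sum_iw_i1\{|\xi_i-V_i^Tb|\le3s\}.
\]
\begin{itemize}
\item[(i)] If the $\xi_i$ are independent with densities at most $\kappa/s$, then $\E Z\le C(\kappa\sum_iw_i+dw_*\log n)$.
\item[(ii)] If they are jointly normal, with variances at least $s^2\sigma^2$ and covariance matrix $\preceq s^2B^2I$, then $\E Z\le C\{\sigma^{-1}\sum_iw_i+dw_*B^2(\sigma^{-2}+\log n)\}$.
\end{itemize}
\end{lemm}

\begin{proof}
The vectors $b$ that satisfy a given feasible subset of the inequalities form a polyhedron. A minimal face of it is an affine space $\{b:V_j^Tb=\xi_j\pm3s,\ j\in\mathcal J\}$ with $|\mathcal J|\le d$. Take its point of least norm. The supremum is thus attained among at most $(2n+1)^d$ candidates, indexed by $\mathcal J$ and the signs. Each candidate is a function of $\xi_{\mathcal J}$ alone.

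(i) For one candidate, let $Z'$ be the sum over $i\notin\mathcal J$. Conditioning on $\xi_{\mathcal J}$ gives
\[
\E\exp(Z'/w_*)\le\exp\Big\{6(e-1)\kappa\sum_iw_i/w_*\Big\}.
\]
Sum over the candidates and apply Jensen's inequality. The omitted terms add at most $dw_*$.

(ii) The covariance of $\E(\xi\mid\xi_{\mathcal J})$ has rank at most $d$, and so trace at most $ds^2B^2$. Hence at most $2dB^2/\sigma^2$ coordinates have conditional variance below $s^2\sigma^2/2$. Choose a $1/s$-Lipschitz function $\psi$ between the indicators of $[-3s,3s]$ and $[-4s,4s]$. For one candidate $b$, put $F=\{\sum_iw_i\psi(\xi_i-V_i^Tb)^2\}^{1/2}$. Then
\[
\E(F^2\mid\xi_{\mathcal J})\le M:=C\Big(\sigma^{-1}\sum_iw_i+dw_*B^2\sigma^{-2}\Big).
\]
Given $\xi_{\mathcal J}$, $F$ is a $B\sqrt{w_*}$-Lipschitz function of a standard normal vector. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
\[
\Pr(F>\sqrt M+z)\le\exp\{-z^2/(2B^2w_*)\}.
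\]
Take a union bound over the candidates and integrate.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Realize all the $\theta_t$ with the same errors, so that $A_tY_t=e^{-t}(\alpha\one+X\beta+s\eps)$. Differentiation gives
\begin{equation}\label{vel}
\dot Y_t=a_t(Y_t),\qquad a_t(y)=-A_t^{-1}(I-W)y.
\end{equation}
Hence $\partial_tp_t=-{\rm div}(p_ta_t)=p_tD_ta_t$. Along the path (C1) is preserved and $\delta$ decreases. It therefore suffices to bound $\E(DR)^2$ at $t=0$.

On a component $G$, the matrix $W$ is diagonalizable with eigenvalues in $[-1,1]$. The eigenvalue 1 is simple, with constant eigenvector. There are only finitely many graphs with at most $m$ vertices. Therefore $A^{-1}(I-W)$ and $A^{-2}(I-W)$ are bounded uniformly in $\lambda$, and both annihilate vectors that are constant on components. It follows that
\[
w_G=1+|a_G(Y)|^2/s^2
\]
depends on the errors only through their deviations $\tilde\eps_G$ from the component mean, and that $w_G\le C(1+|\eps_G|^2)$.

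Define $\Psi_G=a_G\prod_{i\in G}\chi_i$. A coordinate enters only residuals of its own component, and $\nabla a$ is block diagonal. So $\Psi$ and $(\nabla a)\Psi$ are admissible, and Lemma \ref{ibp} gives
\begin{equation}\label{count}
\E(DR)^2\le C\,\E\sum_Gw_G1\{G\text{ contains a close unit}\}.
\end{equation}

Condition on all the $\tilde\eps_G$. The means $\bar\eps_G$ are then independent, with densities $q_G(z)\propto\prod_{i\in G}f(\tilde\eps_i+z)$. Since $(\log q_G)''\ge-m\bar c$,
\[
q_G(z+x)\ge q_G(z)\exp\{(\log q_G)'(z)x-m\bar cx^2/2\}.
\]
Integrating in $x$ shows that $q_G\le\sqrt{m\bar c/(2\pi)}$. For $i\in G$, each of $Y_i$ and $U_i$ equals $s\bar\eps_G/\delta$ plus a conditionally fixed number. Its conditional density is thus at most $C\delta/s$.

Bound the indicator in \eqref{count} by a sum over the $L$ planes, the at most $m$ positions in a component, and the two responses $Y$ and $U$. Apply Lemma \ref{slab}(i) to each term, and then remove the conditioning. This gives
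\[
\E(DR)^2\le CL(n\delta+dM_n\log n).
\]
The choice $\Psi=0$ gives $\E(DR)^2\le Cn$, and is allowed in \eqref{tv} for any estimator.

Choose $c$ so small that $t_0\le1$ and the right side of \eqref{tv} is at most $1/2$. Since $1-e^{-t_0}\ge t_0/2$, the two values of $\lambda$ differ by at least $2c\delta/\sqrt N$, and those of $\beta_j$ by at least $2c|\beta_j|/\sqrt N$. This proves \eqref{twopoint}. \qed

\subsection{Proof of Theorem \ref{local}}

Condition on $X$, and let $T$ be the collection of restricted loss functions. Under (C3) the field \eqref{vel} is $a_t(y)=-m\tilde y/(m-e^{-t}\delta)$, which sums to zero on each group.

For each of the $2K$ vectors $b_k^Y$ and $b_k^U$ belonging to $\theta$, take the smallest interval containing its fitted values on the group $G$. By \eqref{reduced} below, this interval has length at most $2\Lambda s$. Let $e_G(y)$ be the distance from $[\min y_G,\max y_G]$ to the union of these intervals. It is 1-Lipschitz in the sup norm. Smoothing the indicator of $\{e_G>2s\}$ gives a function $\chi_G$ with $|\nabla\chi_G|\le C/s$ that is zero for $e_G\le s$ and one for $e_G>3s$. Put $\Psi_{t,G}=\chi_Ga_{t,G}$.

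For large $n$, the fitted values from each ball are within $s$ of those from its centre. Each $U_i$ lies in the range of its group's responses. So if $e_G>s$, the residuals of $G$ in any one restricted loss all have the same sign. The contribution of $G$ then depends only on that sign and on $\sum_GY_i=\sum_GU_i$.

For fixed $t$, the flow of $\Psi_t$ fixes every group with $e_G\le s$. Other groups keep their sums. They also keep their signs, because a trajectory cannot reach a fixed point in finite time. Thus $T$ is invariant under the flow. Differentiating the change of variables formula gives $\int1_{\mathcal E}\,{\rm div}(\psi p_t\Psi_t)\,dy=0$ for every smooth compactly supported $\psi$ and every event $\mathcal E$ determined by $T$. Letting $\psi\uparrow1$ gives $\E_t(1_{\mathcal E}D_t\Psi_t)=0$.

For $t\le1$, Lemma \ref{ibp}(ii) gives
\[
\E_t(D_tR_t)^2\le C\sum_G\E_t(w_G1\{e_G\le3s\}).
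\]
Given $\tilde\eps_G$, this event confines the group mean of $Y$ to $2K$ intervals of length at most $Cs\sqrt{w_G}$. Its conditional probability is at most $CK\delta\sqrt{w_G}$. Since $\E_tw_G^{3/2}\le C$, the sum is at most $Cn\min\{1,K\delta\}$.

The argument ending A.3, averaged over $X$, now proves \eqref{twopoint} for all functions of $(X,T)$ and large $n$. The groups are i.i.d.\ from a smooth Gaussian regression model, and $t_0=O(n^{-1/2})$. Hence $\Pr_{\theta_{t_0}}$ is contiguous to $\Pr_\theta$. A local estimator thus equals a function of $(X,T)$ with probability tending to one under both laws. \qed

\subsection{Proof of Theorem \ref{upper}}

Put $Z_i=((\bar X_i-\E X_1)^T,\tilde X_i^T)^T$. The vectors $V_i$ and $(1,Z_i^T)^T$ are related by a fixed invertible matrix, and
\[
Q=\E Z_iZ_i^T={\rm diag}\big(\tfrac1m\Sigma_X,\tfrac{m-1}m\Sigma_X\big).
\]
Stack $H_B$ on $H_W$ to form $H=[\Pi,\iota]$, where $\Pi$ is the first column. Solving \eqref{model} gives
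\begin{equation}\label{reduced}
U_i={\rm const}+Z_i^T\Pi+v_i,\qquad Y_i={\rm const}+Z_i^TH\gamma+u_i.
\end{equation}
For $\eta=(\eta_0,\eta_1^T)^T$ we have $H_B\eta-H_W\eta=m\beta\eta_0/\{\delta(m-\delta)\}$. Hence
\begin{equation}\label{rank}
|\eta_0|/\delta+|\eta_1|\le C|H\eta|.
\end{equation}
So $J=H^TQH$ is invertible, and the second inequality of part 2 follows.

The remark on least squares after Theorem \ref{main} follows too. The matrix $H\,{\rm diag}(\delta,I_p)$ is bounded and, by \eqref{rank}, has singular values bounded away from zero. Since $\delta\sigma_v\le s$, its least squares estimate has error $O_p(n^{-1/2})$ uniformly in $\lambda$. The usual formula for two-stage least squares then gives $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly in $\lambda$.

\medskip\noindent\textbf{Asymptotic normality.}
Write $h_k(z)=\tau_k-1\{z\le z_k\}$. The identity of Knight (1998) is
\[
\rho_\tau(r-x)-\rho_\tau(r)=-x(\tau-1\{r\le0\})+\int_0^x(1\{r\le z\}-1\{r\le0\})\,dz.
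\]
For fixed $(x_0,x)\in\R\times\R^{2p}$, it gives
\begin{multline}\label{quad}
\sum_i\Big[\rho_{\tau_k}\Big(u_i-\sigma_uz_k-\frac{x_0+Z_i^Tx}{\sqrt n}\Big)-\rho_{\tau_k}(u_i-\sigma_uz_k)\Big]\\
=-\frac1{\sqrt n}\sum_i(x_0+Z_i^Tx)h_k(u_i/\sigma_u)+\frac{\phi(z_k)}{2\sigma_u}(x_0^2+x^TQx)+o_p(1).
\end{multline}
Indeed, the mean of the sum of the integral terms converges to the quadratic. Each integral has second moment $O(n^{-3/2})$ and the groups are independent, so the variance tends to zero. The same expansion holds for $v$.

We use two facts about convex random functions (Hjort and Pollard, 1993). An expansion of this kind holds uniformly on compact sets. Also, every minimizer is within $o_p(1)$ of the minimizer of the quadratic approximation. For the first-stage slopes this gives
\[
\Gamma_k:=\sqrt n(\hat\Pi_k-\Pi)=\frac{\sigma_v}{\phi(z_k)}Q^{-1}\frac1{\sqrt n}\sum_iZ_ih_k(v_i/\sigma_v)+o_p(1).
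\]
In the second stage write $\gamma_k=\gamma+\eta_k/\sqrt n$. The loss at level $k$ is then \eqref{quad}, up to a constant, with $x_0$ free and $x=\lambda\Gamma_k+[\hat\Pi_k,\iota]\eta_k$. Here $[\hat\Pi_k,\iota]=H+o_p(1)$. Minimizing over a common $\eta$ gives
\begin{equation}\label{lin}
\sqrt n(\hat\gamma-\gamma)=J^{-1}H^T\frac1{\sqrt n}\sum_iZ_i\zeta_i+o_p(1).
\end{equation}
The $\zeta_i$ are centred, exchangeable within groups and independent of $X$. So $n^{-1/2}\sum_iZ_i\zeta_i$ has covariance ${\rm diag}(\frac1m\omega_B\Sigma_X,\frac{m-1}m\omega_W\Sigma_X)$. The central limit theorem over groups gives the limit $N(0,\Sigma)$ for a fully fused estimator.

The case of one level shows that $\tilde\Delta=O_p(n^{-1/2})$. Any penalized solution has loss no larger than that of the fully fused fit. By \eqref{quad} and convexity, its local parameters are $O_p(1)$. On compact sets the centred loss is convex and $O_p(1)$, so it has an $O_p(1)$ Lipschitz constant in these parameters.

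Replacing every $\eta_k$ by $\eta_1$ thus increases the loss by at most $O_p(1)\sqrt n|\Delta|_\infty$. It decreases either penalty term by at least $\nu_n|\Delta|_\infty/|\tilde\Delta|_\infty$. As $\nu_n\to\infty$, this forces $\Delta=0$ with probability tending to one. All these steps hold along convergent sequences of parameters, using the central limit theorem for bounded triangular arrays.

\medskip\noindent\textbf{Attainment.}
Since $\omega_B,\omega_W\ge0$ and $\omega_B+(m-1)\omega_W=m\E\zeta_1^2$,
\begin{equation}\label{dom}
\Sigma\preceq ms^{-2}\E\zeta_1^2\,\Sigma_0.
\end{equation}
Write
\begin{equation}\label{split}
\zeta_i=(\sigma_u-\lambda\sigma_v)h(u_i/\sigma_u)+\lambda\sigma_v\{h(u_i/\sigma_u)-h(v_i/\sigma_v)\}.
\end{equation}
Because $u_i-\lambda v_i=s\eps_i$, we have $|\sigma_u-\lambda\sigma_v|\le s$.

Let $\xi,\xi'$ be a jointly normal standard pair with correlation $\cos\vartheta$. Let $\mathcal N$ count the $z_k$ between them, so that $|h(\xi)-h(\xi')|=\mathcal N/S$. The derivative of a bivariate normal distribution function in its correlation is its density (Plackett, 1954). Therefore
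\begin{equation}\label{plackett}
\E\mathcal N=\frac1\pi\sum_k\int_0^\vartheta\exp\Big(-\frac{z_k^2}{1+\cos t}\Big)dt\le\frac{K\vartheta}\pi.
\end{equation}
For equally spaced levels, $\mathcal N(\mathcal N-1)\le2(K+1)^2\{\Phi(\xi)-\Phi(\xi')\}^2$, whose mean is at most $CK^2\vartheta^2$. Concavity of $\phi\circ\Phi^{-1}$ gives $\phi(z_k)\ge2\phi(0)\min(\tau_k,1-\tau_k)$, and so $S\ge\phi(0)K/2$. Thus $|h|\le C$ and
\[
\E\{h(\xi)-h(\xi')\}^2\le C(\vartheta/K+\vartheta^2).
\]
By \eqref{uv}, each of $u_i$ and $v_i$ makes an angle at most $\delta\sqrt m$ with $\bar\eps_i$ in $L^2$. Also $\sigma_v\le s/\delta$. So \eqref{split} gives $\E\zeta_1^2\le Cs^2\{1+1/(K\delta)\}$, and \eqref{dom} completes part 2.

\medskip\noindent\textbf{Gain from fusion.}
For fixed levels, Chebyshev's inequality gives $\E\mathcal N(\mathcal N-1)=O(\vartheta^2)$. By \eqref{plackett}, as $\vartheta\to0$,
\[
\E\{h(\xi)-h(\xi')\}^2=\sqrt{2/\pi}\,\vartheta/S+o(\vartheta).
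\]
By \eqref{uv}, the angles of the pairs $(u_1,v_1)$, $(u_1,v_2)$, $(u_1,u_2)$ and $(v_1,v_2)$, divided by $\delta\sqrt m$, tend respectively to
\[
\kappa_0,\qquad\frac{\sqrt{(m-1)(m-2)}}m,\qquad\frac{\sqrt2(m-1)}m,\qquad\frac{\sqrt2}m.
\]
The first term of \eqref{split} is bounded, and $\sigma_v\sim s/(\delta\sqrt m)$. Use the identity
\[
2(x_1-y_1)(x_2-y_2)=(x_1-y_2)^2+(y_1-x_2)^2-(x_1-x_2)^2-(y_1-y_2)^2
\]
to obtain
\[
\delta Ss^{-2}(\E\zeta_1^2,\E\zeta_1\zeta_2)\to\sqrt{2/(\pi m)}\,(\kappa_0,\kappa_1).
\]
This gives the stated limits. Both are positive: $\kappa_0>\kappa_1$ always, $\kappa_1>0$ for $m\ge6$, and $\kappa_0+(m-1)\kappa_1>0.3$ for $m=3,4,5$. The fit at the single level $\tau_k$ has the same limits with $\phi(z_k)$ in place of $S$. The variance ratio now follows from \eqref{Sigma}.

\medskip\noindent\textbf{Locality.}
The first-stage fits are within $O_p(n^{-1/2})$ of the $b_k^U$. In either form and for every tuning constant, a second-stage solution has loss at most that of the fully fused fit. So does the pilot. That loss is $\sum_k\ell_k^Y(b_k^Y)+O_p(1)$. By \eqref{quad} and convexity, all the fitted planes are within $O_p(n^{-1/2})$ of the $b_k^Y$, simultaneously for all tuning constants.

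With $r_n=n^{-1/4}$, the restricted losses therefore determine all the solutions and their losses, with probability tending to one. AIC and BIC are functions of these. \qed

\subsection{Proofs of Theorem \ref{general} and Corollary \ref{lattice}}

Adding $t$ to $\beta_j$ translates $Y$ with constant velocity $a=A^{-1}x$. Write $i\sim k$ if the units are equal or adjacent. For $g\in\R^n$, the field $\Psi_k=g_k\prod_{i\sim k}\chi_i$ is admissible, and $(\nabla a)\Psi=0$. Since $AR=(x-Ag)+A(g-\Psi)$ and $\|A\|\le C$, Lemma \ref{ibp} gives
\[
s^2\E(DR)^2\le2|x-Ag|^2+C\,\E\sum_iw_i1\{i\text{ is close}\},\qquad w_i=\sum_{k\sim i}g_k^2.
\]
The matrix $W$ is conjugate to a symmetric contraction by the square root of the degree matrix. So the covariance matrices of $Y$ and $U$ are $\preceq Cs^2\delta^{-2}I$. Also $\sigma\ge1/(\sqrt m\|A\|)$, since each row of $W$ has norm at least $m^{-1/2}$.

Apply Lemma \ref{slab}(ii) to $Y$ and to $U$, for each plane, and choose the minimizing $g$. This gives $s^2\E(DR)^2\le C\mathcal I$ at every $t$. The theorem follows from \eqref{tv}.

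For the corollary, put $\mu=\sqrt{L/\sigma}$ and $g=(\mu I+A)^{-1}x$. Then $x-Ag=\mu g$ and $|g|_\infty\le|x|_\infty/\delta$. Hence $\mathcal I\le2\mu^2|g|^2+O(\log n)$.

The eigenvalues of $W$ are the values of $w(\xi)=q^{-1}\sum_j\cos\xi_j$ on a grid in $[-\pi,\pi]^q$, and $1-\lambda w(\xi)\asymp\delta+|\xi|^2$. Riemann sums give
\[
\sigma^2\to(2\pi)^{-q}\int\frac{w^2}{(1-\lambda w)^2}\,d\xi.
\]
This is of order $\delta^{q/2-2}$ for $q\le3$, and $\log(1/\delta)$ for $q=4$. With $\mu$ now denoting its limit, they also give
\[
\limsup\frac{\E\mathcal I}{\E|x|^2}\le C\mu^2\int_{[-\pi,\pi]^q}\frac{d\xi}{(\mu+|\xi|^2)^2}.
\]
The right side is at most $C\mu^{q/2}$ for $q\le3$, and at most $C\mu^2\log(2+1/\mu)$ for $q=4$. Substitute $\mu^2=L/\sigma$. \qed

\subsection{Proof of Proposition \ref{cv}}

Write $u_i=\varrho v_i+e_i$, where $e_i$ is normal and independent of $v_i$. By \eqref{uv}, its standard deviation $\sigma_e$ is positive. The regressors $1$, $Z_i$ and $v_i$ are mutually orthogonal, have all moments, and are independent of $e_i$. So \eqref{quad} holds with $e$ in place of $u$ and one more orthogonal coordinate, for $v_i$.

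If the coefficient of $U-\hat U$ is $\varrho+O(n^{-1/2})$ and the slopes are $\gamma+\eta/\sqrt n$, the local coefficient of $Z_i$ is $(\lambda-\varrho)\Gamma_1+H\eta+o_p(1)$. The same convexity argument gives \eqref{lin}, with $h$ formed from the single level $\tau$ and
\[
\zeta_i=\sigma_eh(e_i/\sigma_e)+(\varrho-\lambda)\sigma_vh(v_i/\sigma_v).
\]
The two terms are independent. Since $s\eps_i=e_i+(\varrho-\lambda)v_i$, we have $\sigma_e^2+(\varrho-\lambda)^2\sigma_v^2=s^2$. Hence $\E\zeta_1^2=s^2\tau(1-\tau)/\phi\{\Phi^{-1}(\tau)\}^2$, and \eqref{dom} applies. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Amemiya, T. (1982). Two stage least absolute deviations estimators. \emph{Econometrica} 50, 689--711.
\item Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
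\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Case, A. C. (1991). Spatial patterns in household demand. \emph{Econometrica} 59, 953--965.
\item Chen, L.-A. and Portnoy, S. (1996). Two-stage regression quantiles and two-stage trimmed least squares estimators for structural equation models. \emph{Comm. Statist. Theory Methods} 25, 1005--1032.
\item Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{J. Econometrics} 132, 491--525.
\item Dong, P., Hou, J. and Song, Y. (2021). Interquantile shrinkage in spatial quantile autoregressive regression models. arXiv:2111.07067.
\item Hill, D. and Slawski, M. (2026). Linear regression from 1-bit quantized data. arXiv:2603.28989.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.
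\item Jiang, L., Wang, H. J. and Bondell, H. D. (2013). Interquantile shrinkage in regression models. \emph{J. Comput. Graph. Statist.} 22, 970--986.
\item Kim, T.-H. and Muller, C. (2004). Two-stage quantile regression when the first stage is based on quantile regression. \emph{Econom. J.} 7, 218--231.
\item Kim, T.-H. and Muller, C. (2020). Inconsistency transmission and variance reduction in two-stage quantile regression. \emph{Comm. Statist. Simulation Comput.} 49.
\item Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. \emph{IEEE Trans. Inform. Theory} 68; arXiv:1901.03403.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Lee, L.-F. and Yu, J. (2013). Near unit root in the spatial autoregressive model. \emph{Spatial Economic Analysis} 8, 314--351.
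\item Lee, S. (2007). Endogeneity in quantile regression models: a control function approach. \emph{J. Econometrics} 141, 1131--1158.
\item Liao, W.-C. and Wang, X. (2012). Hedonic house prices and spatial quantile regression. \emph{J. Housing Econ.} 21, 16--27.
\item Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.
\item Ma, L. and Koenker, R. (2006). Quantile regression methods for recursive structural equation models. \emph{J. Econometrics} 134, 471--506.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Su, L. and Yang, Z. (2011). Instrumental variable quantile estimation of spatial autoregressive models. Working paper, Singapore Management University.
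\item Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. \emph{Econometric Theory} 30, 1272--1314.
\item Zietz, J., Zietz, E. N. and Sirmans, G. S. (2008). Determinants of house prices: a quantile regression approach. \emph{J. Real Estate Finance Econ.} 37, 317--333.
\item Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36, 1108--1126.
\end{list}}

\end{document}
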